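# Stability of Radial Basis Functions Whose Fourier Transforms Have Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard lower bounds for the smallest eigenvalue of radial basis function matrices in terms of the separation distance $q$ need a positive Fourier transform. We ask how many zeros a continuous nonnegative transform may have, and what they cost. In $\mathbb R^d$, $d\ge3$, a bound independent of the number of points exists as soon as one interval $[R,2R]$ with $R\ge C/q$ contains at most $c(qR)^2$ zeros. This is sharp up to the constant, and it holds in the plane with a logarithmic loss. In particular, every compactly supported positive definite radial function is stable if $d\ge2$. If the transform of such a function is $\mathcal O(r^{-d-\beta})$ and has this size on dyadic averages, a bound of order $q^{2\beta}$ replaces the classical $q^\beta$, again with a logarithmic loss in the plane. The exponent $2\beta$ is best possible for this class.

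## §1. Introduction

We consider interpolation on sets $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ by a continuous radial function $\phi$ which is conditionally positive definite of order $m\ge0$. Write
$$A_\phi=(\phi(|x_j-x_k|))_{1\le j,k\le N},$$
and let $V$ consist of the vectors $\alpha\in\mathbb R^N$ which annihilate the polynomials of degree less than $m$ on $X$. As usual [12, Ch. 8], we assume
$$\alpha^TA_\phi\alpha=(2\pi)^{-d}\int_{\mathbb R^d}\Big|\sum_{j=1}^N\alpha_je^{ix_j\cdot\xi}\Big|^2\widehat\phi(|\xi|)\,d\xi\quad\text{for all }\alpha\in V,\tag{1}$$
with a generalized Fourier transform $\widehat\phi\not\equiv0$ which is continuous and nonnegative on $(0,\infty)$. Positive definite functions are always taken with $m=0$. A set is *$q$-separated* if its points have mutual distances at least $q$.

**Definition 1.** *Let $\lambda_\phi(q)$ be the infimum of $\alpha^TA_\phi\alpha$ over all finite $q$-separated sets and all unit vectors $\alpha\in V$. We call $\phi$ stable if $\lambda_\phi(q)>0$ for all $q>0$.*

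The number $1/\lambda_\phi(q)$ bounds the amplification of data errors in the coefficients $\alpha$. Schaback [9] proves $\lambda_\phi(q)\ge cq^\beta$ for $q\le1$, provided that $\widehat\phi$ is bounded away from zero on $(0,1]$ and
$$\widehat\phi(r)\ge c_\infty r^{-d-\beta}\quad\text{for all }r>1.\tag{2}$$
His tool is a compactly supported positive definite function which is subtracted from $\phi$. But are such functions themselves stable?

Many of them violate (2). The convolution squares
$$\phi_p=(1-|\cdot|^2)_+^p*(1-|\cdot|^2)_+^p,\qquad p\ge0,$$
have transforms proportional to $r^{-2\nu}J_\nu(r)^2$ with $\nu=p+d/2$. Hence
$$r^{d+\beta}\widehat{\phi_p}(r)=c_p\cos^2(r-\omega_p)+\mathcal O(1/r),\qquad\beta=2p+1,\tag{3}$$
for $r\to\infty$. They include Wu's functions [14] in their maximal dimension. Up to scaling, the first examples are
$$\begin{array}{lll}
(1-r)_+ & d=1 & p=0\\
(1-r)_+^2(2+r) & d=3 & p=0\\
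(1-r)_+^4(4+16r+12r^2+3r^3) & d=3 & p=1.
\end{array}$$
The first of these is unstable, as alternating coefficients on $\frac12\mathbb Z$ show.

We prove that no compactly supported positive definite radial function is unstable for $d\ge2$. This follows from a general criterion in §4, which only counts the zeros of $\widehat\phi$. We also show there that, for compactly supported functions with $\widehat\phi(r)=\mathcal O(r^{-d-\beta})$, an averaged form of (2) gives the rate $q^{2\beta}$, up to a logarithm if $d=2$. Both results rest on an estimate for nearly equal distances (§2) and on a perturbation bound derived from it (§3). Their sharpness is the subject of §5.

Radial functions are identified with their profiles. From now on $d\ge2$, and
$$L(t):=\log(2+t)\ \text{ if }d=2,\qquad L(t):=1\ \text{ if }d\ge3.$$
Unless stated otherwise, positive constants $c,C$ depend only on $d$.

## §2. Nearly Equal Distances

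A radial function cannot tell equal distances apart, so we have to control how often distances nearly coincide. For a $1$-separated set $X$ and a unit vector $\alpha\in\mathbb R^N$ put
$$\mu_n:=\sum_{n\le|x_j-x_k|^2<n+1}|\alpha_j\alpha_k|,\qquad n=0,1,2,\dots$$
For constant weights on a large cube in $\mathbb Z^d$, this is asymptotically the number of representations of $n$ as a sum of $d$ squares. The next lemma says that, in the mean square and up to a constant, no separated set is worse than the grid.

The duality between distances and spherical means of Fourier transforms goes back to Mattila [4]. For lattices, mean square bounds are classically derived from the inversion formula for theta series, and Müller [5] played positivity on the two sides of Poisson's formula against each other. We use these ideas without a lattice.

**Lemma 2.** *For all $M\ge1$,*
$$\sum_{0\le n<M}\mu_n^2\le CM^{d-1}L(M).$$

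**Proof:** We may assume $\alpha_j\ge0$. For $z=u+iv$ with $v>0$, define
$$\theta(z):=\sum_{j,k}\alpha_j\alpha_ke^{i\pi z|x_j-x_k|^2},\qquad
\theta^*(z):=\int_{\mathbb R^d}\Big|\sum_j\alpha_je^{2\pi ix_j\cdot\xi}\Big|^2e^{i\pi z|\xi|^2}d\xi.$$
Both functions have the form
$$\int_{[0,\infty)} e^{i\pi zt}\,d\nu(t)\quad\text{with a measure }\nu\ge0.\tag{4}$$
The Fourier transform of the Gaussian gives $\theta^*(z)=(z/i)^{-d/2}\theta(-1/z)$. Thus $\Theta:=|\theta|^2+|\theta^*|^2$ satisfies $\Theta(-1/z)=|z|^d\Theta(z)$, and $v^{d/2}\Theta(z)$ is invariant under $z\mapsto-1/z$.

Separation and Gerschgorin's theorem yield $\theta(iv)\le C(1+v^{-d/2})$. The same bound follows for $\theta^*(iv)=v^{-d/2}\theta(i/v)$, and (4) then implies
$$\Theta(u+iv)\le C(1+v^{-d}).\tag{5}$$

The measure $v^{-2}du\,dv$ and the function $h(z):=v/(1+|z|^2)$ are also invariant under $z\mapsto-1/z$, while $(1-|z|^2)/(1+|z|^2)$ changes sign. With $\epsilon:=1/M$ we therefore have
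$$\int_0^\infty\!\!\int_{\mathbb R}v^{d/2}\Theta(z)\,\frac{1-|z|^2}{1+|z|^2}\,h(z)e^{-\epsilon/h(z)}\,\frac{du\,dv}{v^2}=0.$$
The integral converges absolutely by (5), since $1/h=v+1/v+u^2/v$. Put $b^2:=1+v^2$ and
$$K_v(u):=\frac{b^2-u^2}{(b^2+u^2)^2}\,e^{-\epsilon u^2/v},\qquad I(v):=\int_{\mathbb R}\Theta(u+iv)K_v(u)\,du.$$
Because of $1-|z|^2=(b^2-u^2)-2v^2$, the identity takes the form
$$\int_0^\infty v^{d/2-1}e^{-\epsilon(v+1/v)}I(v)\,dv
=2\int_0^\infty v^{d/2+1}e^{-\epsilon(v+1/v)}\int_{\mathbb R}\frac{\Theta(u+iv)e^{-\epsilon u^2/v}}{(b^2+u^2)^2}\,du\,dv.\tag{6}$$

We first bound the right-hand side. By (5), its inner integral is at most $C(1+v^{-d})b^{-3}$. The whole expression is thus at most
$$C\int_0^1v^{1-d/2}e^{-\epsilon/v}dv+C\int_1^\infty v^{d/2-2}e^{-\epsilon v}dv\le C\epsilon^{1-d/2}L(M).\tag{7}$$
Here the first integrand is bounded by $C\epsilon^{1-d/2}$, and the second integral produces the logarithm for $d=2$.

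On the left-hand side we use
$$\frac{b^2-u^2}{(b^2+u^2)^2}=\frac12\int_{\mathbb R}|t|e^{-b|t|}e^{iut}dt.$$
Hence $\widehat{K_v}$ is the convolution of $\pi|t|e^{-b|t|}$ with the centered normal density of variance $2\epsilon/v$. In particular it is positive, and every function $f$ of the form (4) satisfies
$$\int_{\mathbb R}|f(u+iv)|^2K_v(u)\,du=\iint e^{-\pi v(t+t')}\,\widehat{K_v}(\pi(t-t'))\,d\nu(t)\,d\nu(t')\ge0.\tag{8}$$
So $I(v)\ge0$ for all $v>0$.

For $\epsilon\le v\le2\epsilon$ we have $1\le b\le\sqrt5$ and $1\le2\epsilon/v\le2$, whence $\widehat{K_v}\ge c$ on $[-\pi,\pi]$. Apply (8) to $\theta$ and keep only those $t,t'$ which lie in a common interval $[n,n+1)$ with $n<M$. This gives $I(v)\ge c\sum_{n<M}\mu_n^2$ for these $v$. The left-hand side of (6) is therefore at least $c\,\epsilon^{d/2}\sum_{n<M}\mu_n^2$, and comparison with (7) finishes the proof. □

Taking constant weights and applying the Cauchy–Schwarz inequality, we see that a $1$-separated set of diameter $\mathcal O(N^{1/d})$ has at least a constant multiple of $N^{2/d}/L(N)$ different values $\lfloor|x_j-x_k|^2\rfloor$. In the plane, Guth, Solomon and Wang [3] obtained $N^{1-\epsilon}$ separated distances by incidence geometry. Distinct distances of arbitrary sets are counted in the much deeper papers [2][10][7]. We need nearly equal distances and arbitrary weights, and we do not use those results.

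## §3. Nearly Diagonal Perturbations

The argument of [9] subtracts a function $\psi$ with $0\le\widehat\psi\le\widehat\phi$ and support in $[0,q]$, so that $A_\psi=\psi(0)I$. This is impossible for $\phi_p$ if $q<2$. Indeed, $\widehat\psi$ would have exponential type at most $q$ and double zeros at all positive zeros of $J_\nu$, and Jensen's formula would force $\psi=0$.

We therefore allow $\psi$ to extend over many data points, and only ask that $A_\psi$ be close to $\psi(0)I$. High-frequency parts of $\phi$ with diagonally dominant matrices occur in Ward [11]. Here Lemma 2 takes the place of row sums. For a length scale $\delta>0$ let
$$\|f\|_\delta^2:=\int_{\mathbb R^d}(1+|x|/\delta)^{2d}|f(x)|^2dx.$$

**Theorem 3.** *Let $\psi\in C^1(\mathbb R^d)$ be real and radial, with $\|\psi\|_\delta\le B$ and $\|\nabla\psi\|_\delta\le RB$ for some $B,R>0$. Assume $\tau:=\delta/(q^2R)\le1$. Then every $q$-separated set satisfies*
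$$\|A_\psi-\psi(0)I\|_2\le C\,BR^{d/2}\,L(\delta/q)^{1/2}\,\tau^{(d-1)/2}.$$

**Proof:** The quantities $BR^{d/2}$, $\delta/q$ and $\tau$ are invariant under rescaling of $\mathbb R^d$, so we can take $q=1$. Let $s_n$ be the maximum of $|\psi|$ on $I_n:=[\sqrt n,\sqrt{n+1}]$. For a unit vector $\alpha$,
$$|\alpha^TA_\psi\alpha-\psi(0)|\le\sum_{n\ge1}\mu_ns_n,\qquad
s_n^2\le\frac1{|I_n|}\int_{I_n}\psi^2\,dr+2\int_{I_n}|\psi\psi'|\,dr.$$
For $T=1,2,4,\dots$ the intervals with $T^2\le n<4T^2$ fill $[T,2T]$, and their lengths are at least $1/(4T)$. Polar coordinates and the Cauchy–Schwarz inequality give
$$\sum_{T^2\le n<4T^2}s_n^2\le C\,T^{1-d}(1+T/\delta)^{-2d}(T+R)B^2.$$
Together with Lemma 2 for $M=4T^2$, this implies
$$\sum_{T^2\le n<4T^2}\mu_ns_n\le CB\,L(T)^{1/2}\,\frac{T^{d/2}+R^{1/2}T^{(d-1)/2}}{(1+T/\delta)^{d}}.$$
Since $L(T)\le CL(\delta)(1+T/\delta)^{1/2}$, the sum over $T$ is dominated by geometric series on both sides of $T=\delta$. It is at most
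$$CB\,L(\delta)^{1/2}\big(\delta^{d/2}+R^{1/2}\delta^{(d-1)/2}\big)=CBR^{d/2}L(\delta)^{1/2}\big(\tau^{d/2}+\tau^{(d-1)/2}\big).\qquad\square$$

## §4. Lower Bounds for Eigenvalues

The method of Narcowich and Ward [6], in the form of [12, Theorem 12.3], bounds $\lambda_\phi(q)$ from below by a multiple of $q^{-d}\inf_{r\le C/q}\widehat\phi(r)$. Diederichs and Iske [1] and Wenzel and Iske [13] refine such estimates, again for positive transforms. We know of no earlier bound in terms of $q$ alone which covers the functions $\phi_p$ for small $q$. The following result needs positivity only on half of one frequency interval.

**Theorem 4.** *There is a constant $C_0=C_0(d)$ with the following property. Let $\phi$ satisfy (1), and let $\widehat\phi$ have at most $n$ zeros in $[R,2R]$, where $n\ge1$ is an integer and*
$$(qR)^2\ge C_0\,nL(n).\tag{9}$$
*Split $[R,2R]$ into $4n$ closed intervals of equal length, and let $\kappa$ be the $2n$-th largest of the minima of $\widehat\phi$ on these intervals. Then*
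$$\lambda_\phi(q)\ge c\,\kappa R^d>0.$$

**Proof:** Each zero lies in at most two intervals, so $\kappa>0$. The intervals have length $1/\delta$ with $\delta:=4n/R$. Pick $2n$ of them on which $\widehat\phi\ge\kappa$, with left endpoints $a_1,\dots,a_{2n}$. Fix a nonzero $\chi\in C_0^\infty(0,1)$ with $0\le\chi\le1$, and define $\psi$ by
$$\widehat\psi(\xi):=\sum_{l=1}^{2n}\chi\big(\delta(|\xi|-a_l)\big).$$
Then $\kappa\widehat\psi\le\widehat\phi$ and $\psi(0)\ge cR^d$.

Because of $\delta\ge1/R$, all multi-indices with $|\gamma|\le d$ satisfy
$$|\partial^\gamma\widehat\psi|\le C\delta^{|\gamma|},\qquad|\partial^\gamma(\xi_j\widehat\psi)|\le CR\delta^{|\gamma|}.$$
By Plancherel's theorem, the norm bounds of Theorem 3 hold with $B=CR^{d/2}$. If $C_0\ge4$, then (9) gives $qR\ge1$, and thus
$$\delta/q\le4n,\qquad\tau=\frac{4n}{(qR)^2}\le\frac4{C_0L(n)}\le1.$$
Theorem 3 now yields $\|A_\psi-\psi(0)I\|_2\le CC_0^{-1/2}R^d$, which is at most $\psi(0)/2$ if $C_0$ is large enough. By (1),
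$$\alpha^TA_\phi\alpha\ge\kappa\,\alpha^TA_\psi\alpha\ge\tfrac12\kappa\,\psi(0)\|\alpha\|_2^2\quad\text{for all }\alpha\in V.\qquad\square$$

Fast decay of $\phi$ limits the number of zeros, and then no further assumption on $\widehat\phi$ is needed.

**Corollary 5.** *Let $\phi\ne0$ be radial and positive definite on $\mathbb R^d$.*

1. *If $d\ge2$ and $\phi$ has compact support, then $\phi$ is stable.*
2. *If $d\ge3$ and $\phi(r)=\mathcal O(e^{-ar^2})$ with $a>0$, then $\lambda_\phi(q)>0$ whenever $aq^2\ge8C_0$. In particular, $\phi$ is stable if it decays faster than every Gaussian.*

**Proof:** In both cases $\widehat\phi$ extends to a nonzero entire function of one variable. In the first case it has exponential type, and Jensen's formula shows that it has $\mathcal O(R)$ zeros in $[R,2R]$. Thus (9) holds for large $R$.

In the second case $\widehat\phi(z)=\mathcal O(e^{|z|^2/(4a)})$. Jensen's formula on the circle $|z|=2eR$ bounds the number of zeros in $[R,2R]$ by $e^2R^2/a+\mathcal O(1)$. For large $R$ we can take $n=\lfloor8R^2/a\rfloor$ in (9). □

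To obtain a rate, we fix the smoothness of $\phi$ and keep (2) only on average:
$$\widehat\phi(r)\le C_\infty r^{-d-\beta},\qquad\int_r^{2r}\widehat\phi(t)\,t^{d-1}dt\ge c_\infty r^{-\beta}\qquad\text{for all large }r.\tag{10}$$
Here $\beta,c_\infty,C_\infty>0$. By (3), the functions $\phi_p$ satisfy (10) with $\beta=2p+1$.

**Theorem 6.** *Let $\phi$ be a compactly supported positive definite radial function on $\mathbb R^d$ which satisfies (10). Then there is a constant $c_\phi>0$ such that, for all $q\le1$,*
$$\lambda_\phi(q)\ge c_\phi\,q^{2\beta}\quad\text{if }d\ge3,\qquad
\lambda_\phi(q)\ge c_\phi\Big(\frac{q^2}{\log(2+1/q)}\Big)^{\beta}\quad\text{if }d=2.$$

**Proof:** Constants may now depend on $\phi$. Since $\widehat\phi$ is bounded, the first inequality in (10) holds for all $r>0$ with a larger constant.

Take a nonzero smooth radial $g\ge0$ with support in $|x|\le1/2$, and an integer $l>d+\beta$. Let $\eta$ be the multiple of $\Delta^lg*\Delta^lg$ with $\max\widehat\eta=1$. Then $0\le\widehat\eta\le1$, the function $\widehat\eta$ vanishes to order $4l$ at the origin, and it is positive for $1\le|\xi|\le2$. For large $R$ define
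$$\widehat\psi(\xi):=\widehat\phi(|\xi|)\,\widehat\eta(\xi/R).$$
The function $\psi=\phi*R^d\eta(R\,\cdot)$ is smooth, and its support lies in a ball which does not depend on $R$. From (10) we get
$$0\le\widehat\psi\le\widehat\phi,\qquad\psi(0)\ge cR^{-\beta},$$
$$\|\widehat\psi\|_{L_2}\le CR^{-\beta-d/2},\qquad\big\||\xi|\widehat\psi\big\|_{L_2}\le CR^{1-\beta-d/2}.$$
So Theorem 3 applies with $\delta=1$ and $B=CR^{-\beta-d/2}$. For $R:=C_1L(1/q)/q^2$ with $C_1\ge1$, it gives
$$\|A_\psi-\psi(0)I\|_2\le CC_1^{-1/2}R^{-\beta}.$$
If $C_1$ is large, this is at most $\psi(0)/2$. Then (1) implies $\lambda_\phi(q)\ge\psi(0)/2\ge cR^{-\beta}$. □

## §5. Upper Bounds from Grids

Let $\phi$ be positive definite, and let $\phi$ and $\widehat\phi$ decay at least like $r^{-d-\beta}$ for some $\beta>0$. We test the real symmetric matrix $A_\phi$ with the vector $(e^{ik\cdot y})_k$ on large cubes of the grid $h\mathbb Z^d$. Poisson's formula gives the familiar bound
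$$\lambda_\phi(q)\le h^{-d}\sum_{k\in\mathbb Z^d}\widehat\phi\big(|y+2\pi k|/h\big)\quad\text{for all }y\in\mathbb R^d,\ h\ge q.\tag{11}$$
For $y=(\pi,\dots,\pi)$, all arguments of $\widehat\phi$ have the form $\pi\sqrt n/h$ with $n\in\mathbb N$.

As a first application, fix $q$ and take
$$\widehat\phi(r)=e^{-q^2r^2}\sin^2(q^2r^2/\pi).$$
Then (11) shows $\lambda_\phi(q)=0$. This transform has at most $1+(qR)^2$ zeros in $[R,2R]$. Moreover, $\phi$ is a combination of three complex Gaussians and satisfies $\phi(r)=\mathcal O(e^{-r^2/(6q^2)})$. Hence for $d\ge3$ both (9) and the condition on $aq^2$ in Corollary 5 are sharp up to constants.

In the plane, let $\widehat\phi\ge0$ be a radial Schwartz function which vanishes exactly at the radii $\pi\sqrt n/q$, where $n\ge1$ is a sum of two squares. Again $\lambda_\phi(q)=0$. By Landau's theorem there are only $\mathcal O((qR)^2/\sqrt{\log(qR)})$ zeros in $[R,2R]$. So $L(n)$ in (9) cannot be replaced by a function of order $o(\sqrt{\log n})$.

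A compactly supported function can vanish in frequency on the radii $\pi\sqrt n/h$ as long as these stay a fixed distance apart. This is the case up to frequencies of order $h^{-2}$, and it explains the exponent in Theorem 6.

**Theorem 7.** *For every $d\ge2$ and $\beta>0$ there are a compactly supported positive definite radial function $\phi$ satisfying (10), a constant $C_\phi$, and a sequence $q_j\to0$ such that*
$$\lambda_\phi(q_j)\le C_\phi\,q_j^{2\beta}.$$

**Proof:** Put $q_j:=10^{-2^j}$ for $j\ge0$, and
$$Z:=\bigcup_{j\ge0}\big\{\pm\pi\sqrt n/q_j\ :\ n\in\mathbb N,\ \pi\sqrt n/q_j\le1/(3q_j^2)\big\}.$$
Consecutive positive elements $r<r'$ with the same $j$ differ by $\pi^2/(q_j^2(r+r'))\ge3\pi^2/2$. The gap between the blocks $j$ and $j+1$ is at least $(\pi-1/3)/q_j^2$. Thus $Z$ is $10$-separated.

Let $s(t):=(\sin t/t)^2$. The off-diagonal row sums of $(s(z-z'))_{z,z'\in Z}$ are at most $\pi^2/300<0.04$. Hence there is a unique bounded sequence $(c_z)$ such that
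$$U(t):=\sum_{z\in Z}c_z\,s(t-z)$$
equals $1$ on $Z$, and it satisfies $|c_z|\le1.05$. The function $U$ is entire with $|U(t)|\le Ce^{2|\operatorname{Im}t|}$, and it is even by uniqueness. At real points of distance at least $3$ from $Z$ we have
$$|U(t)|\le2.1\sum_{k\ge0}(3+10k)^{-2}<\tfrac12.$$
So $w:=(1-U)^2$ is bounded and nonnegative on $\mathbb R$, vanishes on $Z$, and exceeds $1/4$ on at least a third of every sufficiently long interval.

Since $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ on $\mathbb C^d$, the Paley–Wiener–Schwartz theorem shows that $w(|\xi|)$ is the transform of a compactly supported distribution. Let $\sigma$ be a compactly supported radial function whose transform lies between two positive multiples of $(1+r)^{-d-\beta}$. For instance, multiply the Matérn function with transform $(1+r^2)^{-(d+\beta)/2}$ by $g*g$, with $g$ as in the previous proof. Then $\widehat\phi:=w\,\widehat\sigma$ defines a compactly supported positive definite function satisfying (10).

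Now use (11) with $h=q_j$ and $y=(\pi,\dots,\pi)$. All terms with $|y+2\pi k|\le1/(3h)$ vanish. With constants depending on $\phi$, we get
$$\lambda_\phi(h)\le Ch^\beta\sum_{|y+2\pi k|>1/(3h)}|y+2\pi k|^{-d-\beta}\le Ch^{2\beta}.\qquad\square$$

Finally, we show that the classical rate already fails for the standard examples. Simultaneous approximation of Bessel zeros was used in a similar way by Parnovski and Sobolev [8] in a lattice point problem.

**Theorem 8.** *For $d\ge2$, $p\ge0$ and $\beta=2p+1$, we have $\lambda_{\phi_p}(q)=o(q^\beta)$ as $q\to0$.*

**Proof:** A nontrivial finite rational combination of the functions $y\mapsto|y+2\pi k|$ is real analytic on the connected set $\mathbb R^d\setminus2\pi\mathbb Z^d$. It is not identically zero, because it fails to be differentiable at some lattice point. Its zeros therefore form a null set, and we can fix $y$ such that the numbers $r_k:=|y+2\pi k|$, $k\in\mathbb Z^d$, are rationally independent.

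Let $\epsilon>0$ and $M\ge1$. By Kronecker's theorem, the real numbers $t$ with
$$\cos^2(tr_k-\omega_p)\le\epsilon\quad\text{for all }|k|\le M$$
form a relatively dense set. For small $q$ there is such a $t$ in $[1/(2q),1/q]$. Inserting $h=1/t$ and (3) into (11), we obtain
$$\limsup_{q\to0}q^{-\beta}\lambda_{\phi_p}(q)\le C\epsilon\sum_{k}r_k^{-d-\beta}+C\sum_{|k|>M}r_k^{-d-\beta},$$
with $C$ independent of $\epsilon$ and $M$. Both terms can be made arbitrarily small. □

Two gaps remain. In the plane we have not determined the exact logarithmic factors in Theorems 4 and 6. Also, Theorem 6 is sharp for its class but need not be sharp for $\phi_p$, whose exact rate lies between the bounds of Theorems 6 and 8.
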